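# The Power Method with Row Erasures Needs Neither an Oracle Nor a Warm Start

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the power method for a positive semi-definite matrix when a random set of rows is erased at each iteration and the missing coordinates keep their old values. Sacco, Cadambe, and Nazer proved exponential convergence given a warm start and an oracle for the top eigenvalue, and asked whether these assumptions can be removed. We remove both. From any start, their oracle-free recursion converges to the principal eigenvector almost surely, unless its iterates become exactly orthogonal to it and remain so. For positive definite matrices, this exception is confined to a null set of starting points. The convergence factor solves a scalar equation and is strictly smaller than the earlier one, apart from two degenerate cases. When the principal eigenvector is delocalized and the erased fraction is bounded away from one, this rate takes effect from a random start after a number of iterations logarithmic in the dimension.**

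## I. Introduction

When the rows of a large matrix are spread over many servers, a matrix-vector product is only as fast as the slowest server [1]. Coded computation [2] protects against such stragglers at the price of redundant work. An iterative method has a cheaper option, which is to carry on with the entries that have arrived.

We study this option for the power method. Let $A=\sum_j\lambda_jv_jv_j^\top\in\mathbb R^{n\times n}$ be positive semi-definite (PSD), with orthonormal eigenvectors and $\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$. At iteration $t$, a random set of $m$ rows is erased. Let $D_t$ be the diagonal projection onto the surviving rows. Sacco, Cadambe, and Nazer [3] proposed the recursion

$$x_t=(I-D_t)x_{t-1}+D_t\frac{Ax_{t-1}}{\|x_{t-1}\|},\tag{1}$$

which uses no spectral information. Their theorem concerns a linear surrogate in which an oracle supplies $\lambda_1$. Up to normalization, the surrogate is

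$$x_t=(I-D_t)x_{t-1}+D_t\frac{Ax_{t-1}}{\lambda_1}.\tag{2}$$

Let $\theta_t$ be the angle between $x_t$ and $v_1$, and put $\Delta=\lambda_2/\lambda_1$ and $v_*=\max_i|v_{1,i}|$. Theorem 1 of [3] assumes the warm start $\tan^2\theta_0\le(1-\Delta^2)\delta(1-c)^2(n-1)/(mv_*^2)$, where $0<c<1$. It concludes that, with probability at least $1-2\delta$, recursion (2) satisfies

$$\sin^2\theta_t\le\frac{\tan^2\theta_0}{\delta c^2}\,\tilde\Delta^{2t},\qquad \tilde\Delta^2=\Delta^2+\frac mn(1-\Delta^2).\tag{3}$$

Removing the warm start and analyzing (1) are both left open in [3]. This paper does the two together, and replaces $\tilde\Delta^2$ by a smaller factor.

## II. Related Work

Recursion (2) is the *asynchronous power iteration* of Teke and Vaidyanathan [4], who proved mean-square convergence to the eigenspace of a known eigenvalue and observed that the rate depends on the eigenvectors. Ghosh et al. [5] recently stated a mean-square bound for it with the factor $\tilde\Delta^2$, taking $\lambda_1=1$. They also proposed variants whose expected iterates converge. Substitute decoding [6] combines old values with coding. OpAMP [7] tracks a corrected form of (1) for Gaussian matrix models over a fixed number of iterations. We know of no earlier global convergence theorem for (1).

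*Coordinate-wise eigensolvers* use greedy selection [8], shift-and-invert [9], or descent on a quartic objective [10]. These are different algorithms, and we do not claim that (1) is faster than accelerated methods.

Recursion (1) is block coordinate descent, with step $1/\|x\|$, on $\|x\|^3/3-x^\top Ax/2$. This is a functional of the kind introduced by Auchmuty [11]. General *saddle-avoidance* theorems [12]–[14] do not cover it: the step depends on the state and is unbounded, the objective can increase, and the update maps can be singular. We borrow the idea of comparing two trajectories with the same randomness from Jin et al. [15]. Second-moment operators of randomized linear iterations appear in [3]–[5], [16].

## III. Main Results

Throughout, $1\le m\le n-1$, and $\mathcal D$ is the set of diagonal 0–1 matrices with exactly $m$ zeros on the diagonal. The matrices $D_1,D_2,\dots$ are i.i.d. uniform on $\mathcal D$ and independent of $x_0$. If (1) reaches $0$, it stays there. Put

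$$p=\frac mn,\qquad q=1-p,\qquad\gamma=1-\Delta^2,\qquad\omega=\frac{pqn}{n-1}.$$

Let $\Delta_1=0$ and $\Delta_j=\lambda_j/\lambda_1$ for $j\ge2$. Define

$$\phi_j(\rho)=\frac{\omega(1-\Delta_j)^2}{\rho-p-q\Delta_j^2+\omega(1-\Delta_j)^2}.$$

On the half-line where all denominators are positive, let $\rho_*$ be the unique solution of

$$\max_i\sum_{j=1}^nv_{j,i}^2\,\phi_j(\rho)=1.\tag{4}$$

Lemma 5 shows that $p\le\rho_*\le\tilde\Delta^2$. The second inequality is strict unless $\lambda_2=0$ or a standard basis vector $e_i$ is an eigenvector for $\lambda_2$.

**Theorem 1.** Run (1) from any $x_0\ne0$. Almost surely, exactly one of the following holds:

(i) $\langle v_1,x_t\rangle=0$ for all sufficiently large $t$;

(ii) for one choice of sign, $\sup_t\rho_*^{-t}\|x_t\mp\lambda_1v_1\|^2<\infty$. In particular, $\sin^2\theta_t=O(\rho_*^t)$ and $\|x_t\|\to\lambda_1$.

Suppose that $A$ is positive definite or, more generally, that no nonzero null vector of $A$ has $m$ or more zero coordinates. Then (ii) holds almost surely for Lebesgue-almost every $x_0$, and hence for a Gaussian start.

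**Remark 1.** Alternative (i) is the classical obstruction for the power method. It occurs, for example, when $x_0=\lambda_2v_2\neq0$. Any singular $A$ can be brought under the last assertion by running (1) on $A+\varepsilon I$. This needs no extra work from the servers, and $\rho_*$ is continuous in $\varepsilon$.

The constant in (ii) is random and not explicit. The next theorem gives a finite-time bound when $v_1$ is delocalized. It allows singular matrices and arbitrarily small gaps.

**Theorem 2.** Fix $q_0\in(0,1)$ and put $c=q_0^2/350$. There is a constant $C=C(q_0)$ with the following property. Suppose that $q\ge q_0$ and $v_*\le n^{-1/2+c}$. Let $x_0$ be uniform on the sphere of any radius $\sigma\in(0,\lambda_1]$. Then, with probability at least $1-Cn^{-c}$, recursion (1) satisfies

$$\sin^2\theta_t\le\rho_*^{\,t-t_0}\quad\text{for all }t\ge t_0:=\Big\lceil\frac C\gamma\log\frac n\gamma\Big\rceil.\tag{5}$$

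**Remark 2.** Any positive diagonal entry of $A$ can serve as $\sigma$. A uniformly random $v_1$ satisfies the condition on $v_*$ with high probability. For that model, [3, Remark 1] resorts to erasure-free iterations, which (5) makes unnecessary. The exponent $c$ is small and not optimized, so the theorem is informative only for large $n$.

For the oracle recursion, the warm start can be dropped and the rate improved with no extra assumptions.

**Theorem 3.** Run (2) from a uniformly random unit vector. For each $t$, with probability at least $1-2\delta$,

$$\sin^2\theta_t\le\frac{4n}{p\gamma\delta^3}\,\rho_*^t.$$

**Remark 3.** The gain in rate can persist in high dimension. Let $A$ have rank two with $|v_{2,i}|=n^{-1/2}$ for all $i$. Then (4) reads $\phi_2/n+(1-1/n)\phi_1=1$, so $\rho_*\to\max\{p,(p+q\Delta)^2\}$ as $n\to\infty$ with $p,\Delta$ fixed. At $p=\Delta=1/2$ this limit is $9/16$, whereas $\tilde\Delta^2=5/8$. If all eigenvectors have entries $\pm n^{-1/2}$, then (20) below is an equality. In that case $\rho_*$ is the exact mean-square rate of the linearization of (1) at $\lambda_1v_1$.

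The main idea is visible in the mean of one step of (1). The overlap with $v_1$ is multiplied in expectation by $p+q\lambda_1/\|x_t\|$. Let $G_t$ be the running product of these gains. We show that the squared error divided by $G_t$ decays exponentially from every start. The overlap is bounded, so $G_t$ stays bounded whenever the martingale $\langle v_1,x_t\rangle/G_t$ stays away from zero.

## IV. Second-Moment Bounds

Rescaling $A$ and $x_0$ together, we assume $\lambda_1=1$. Write $v=v_1$, $r_t=\|x_t\|$ and $a_t=v^\top x_t$. Define

$$T(x)=\frac{Ax}{\|x\|},\qquad g(x)=T(x)-x,\qquad F_D(x)=x+Dg(x),$$

with $T(0)=0$. Then $x_{t+1}=F_{D_{t+1}}(x_t)$. With $r=\|x\|$, put

$$f(x)=\frac{r^3}3-\frac{x^\top Ax}2,\qquad\psi(x)=(1-r)^2+r\big(1-\|T(x)\|^2\big).$$

By Lemma 4, $r_t\le\bar r:=r_0+2$ for every erasure sequence. For an eigenvalue $\mu>0$, let $\Sigma_\mu=\{x:Ax=\mu x,\ \|x\|=\mu\}$. Every $F_D$ fixes the points of $\Sigma_\mu$. Let $E_t=\operatorname{dist}(x_t,\Sigma_1)^2$, so that $\sin^2\theta_t\le E_t$. Finally, put $\chi(r)=p+q/r$ and

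$$G_0=r_0,\qquad G_{t+1}=\chi(r_t)G_t,\qquad W_t=\frac{a_t}{G_t},\qquad V_t=\frac{1+r_t^2}{G_t}.$$

We take $\chi(0)=\infty$ and $1/\infty=0$. Note that $G_{t+1}$ is known at time $t$. We write $\mathbb E_t$ for expectation given the history up to time $t$.

We use standard martingale theory [17]. In particular, a nonnegative supermartingale ever exceeds $K$ times its initial value with probability at most $1/K$ (the *maximal inequality*).

Each coordinate is updated with probability $q$, so

$$\mathbb E\|F_D(x)-F_D(y)\|^2=p\|x-y\|^2+q\|T(x)-T(y)\|^2.\tag{6}$$

For nonzero $x,y$ with norms $r,s$, we have $\|x-y\|^2=(r-s)^2+rs\|x/r-y/s\|^2$. Hence

$$\|T(x)-T(y)\|^2\le\|x-y\|^2/(rs).\tag{7}$$

Lemmas 1 and 2 also allow a repeated top eigenvalue. In that case $v$ is any unit top eigenvector, and $\Delta$ is the largest eigenvalue below $1$, or $0$ if there is none.

**Lemma 1.** (a) $W_t$ is a martingale, and $W_{t+1}-W_t=v^\top(D_{t+1}-qI)g(x_t)/G_{t+1}$.

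(b) $\|g(x)\|^2\le2\psi(x)$ for all $x$. If $x_t\ne0$, then

$$V_t-\mathbb E_tV_{t+1}=\frac{q\,\psi(x_t)}{r_tG_{t+1}}=\frac{q\,\psi(x_t)}{(pr_t+q)(1+r_t^2)}\,V_t.$$

(c) $e^{\gamma qt/(2\bar r)}E_t/G_t$ is a supermartingale.

*Proof:* The case $x_t=0$ is immediate. Otherwise write $x=x_t$, $r=r_t$ and $N=\|T(x)\|\le1$.

Part (a) follows from $a_{t+1}=a_t+v^\top D_{t+1}g(x)$ and $\chi(r)a_t=a_t+qv^\top g(x)$.

For (b), the inequality $A\succeq A^2$ gives

$$\|g(x)\|^2\le N^2-2rN^2+r^2=(1-r)^2+(2r-1)(1-N^2)\le2\psi(x).$$

By (6) with $y=0$, we have $\mathbb E_t[1+r_{t+1}^2]=1+pr^2+qN^2=\chi(r)(1+r^2)-q\psi(x)/r$. Divide by $G_{t+1}$.

For (c), let $w\in\Sigma_1$ be nearest to $x$, and put $b=w^\top x/r\in[0,1]$. Then $N^2\le1-\gamma(1-b^2)$ and $E_t=1+r^2-2rb\ge2r(1-b)$. Therefore

$$\|T(x)-w\|^2=N^2+1-2b\le(2-\gamma)(1-b)\le(1-\gamma/2)E_t/r.$$

By (6) with $y=w$,

$$\mathbb E_tE_{t+1}\le\chi(r)\Big(1-\frac{\gamma q}{2(pr+q)}\Big)E_t.$$

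Since $pr+q\le\bar r$, the claim follows. ∎

**Lemma 2.** If $a_0\ne0$, then $E_t\to0$ with positive probability.

*Proof:* Let $\beta=(\bar r+2)/(\bar r+1)\in(1,2)$ and $b=(2-\beta)/\beta$. For $0<r\le\bar r$, Bernoulli's inequality $\chi(r)^\beta\ge1+\beta q(1/r-1)$ gives

$$\chi(r)^\beta(b+r^2)-(b+pr^2+q)\ge\frac qr(1-r)^2\big[2-\beta-(\beta-1)r\big]\ge0.$$

Since $\mathbb E_tr_{t+1}^2\le pr_t^2+q$, the process $(b+r_t^2)/G_t^\beta$ is a supermartingale. As $|W_t|\le\bar r/G_t$, the martingale $W_t$ is bounded in $L^\beta$. It therefore converges, with $\mathbb EW_\infty=W_0\ne0$. On the event $W_\infty\ne0$, the sequence $G_t$ is bounded, and Lemma 1(c) gives $E_t\to0$ almost surely. ∎

Let $Q=\sum_j\phi_j(\rho_*)v_jv_j^\top$ and $\|z\|_Q^2=z^\top Qz$. Let $z_t=x_t-v$ if $a_t\ge0$, and $z_t=x_t+v$ otherwise. Thus $\|z_t\|^2=E_t$.

**Lemma 3.** With $\Lambda=C_0n^{3/2}\gamma^{-1/2}$ for an absolute constant $C_0$,

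$$\mathbb E_t\|z_{t+1}\|_Q^2\le\rho_*\big(1+\Lambda\sqrt{E_t}\big)^2\|z_t\|_Q^2.$$

*Proof:* By symmetry, assume $a_t\ge0$. With $L=I-A+vv^\top$,

$$x_{t+1}-v=(I-D_{t+1}L)z_t+D_{t+1}\eta,\qquad\eta=T(x_t)-v-(A-vv^\top)z_t.$$

We have $\|\eta\|\le C_1\|z_t\|^2$ for an absolute $C_1$. For $\|z_t\|\le1/2$, this is Taylor's theorem for $x/\|x\|$ at $v$. Otherwise it follows from $\|\eta\|\le2+\|z_t\|$.

Lemma 5 gives $\frac\gamma{4n}I\preceq Q\preceq nI$ and $\rho_*\ge1/n$. Hence $\|D_{t+1}\eta\|_Q\le\sqrt{\rho_*}\,\Lambda\|z_t\|\|z_t\|_Q$ with $C_0=2C_1$. Minkowski's inequality and (20) now give the stated bound for $\mathbb E_t\|x_{t+1}-v\|_Q^2$. Finally, $\|z_{t+1}\|_Q\le\|x_{t+1}-v\|_Q$ because $v$ is an eigenvector of $Q$. ∎

## V. Proof of Theorem 1

If some $x_t$ is zero, then (i) holds. We work on the complementary event. Constants in this section may depend on $A$ and $m$.

### A. Convergence to an Eigenvector

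Let $\Omega$ be the compact set of limit points of $(x_t)$. By Lemma 6, almost surely $\Omega\not\subset\ker A$. Also, almost surely,

$$F_D(\Omega\setminus\{0\})\subset\Omega\quad\text{for every }D\in\mathcal D.\tag{8}$$

Indeed, fix $D$ and a ball from a countable base. By the conditional Borel–Cantelli lemma, if the ball is visited infinitely often, then $D_{t+1}=D$ at infinitely many of these visits. Continuity of $F_D$ away from $0$ gives (8).

Let $\mu>0$ be the largest eigenvalue whose eigenspace is not orthogonal to $\Omega$. Obtain $A'$ from $A$ by setting the eigenvalues above $\mu$ to zero, so that $A'$ and $A$ agree on $\Omega$. Choose a point of $\Omega$ with a nonzero component in the $\mu$-eigenspace. By Lemma 2, applied to $A'$ after rescaling, some erasure sequence makes its $A'$-trajectory approach $\Sigma_\mu$. That trajectory never reaches $0$, so by (8) it stays in $\Omega$. Thus $\Omega$ meets $\Sigma_\mu$.

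On $\Omega$ we have $f\ge r^3/3-\mu r^2/2\ge f_\mu:=-\mu^3/6$, and $f=f_\mu$ only on $\Sigma_\mu$. In particular, $\liminf_t f(x_t)=f_\mu$.

At $\mu u\in\Sigma_\mu$, the Hessian of $f$ is $\mu I+\mu uu^\top-A$. Its kernel is exactly the tangent space of $\Sigma_\mu$. Near $\Sigma_\mu$, therefore, $\|\nabla f\|$ is at least a constant times the distance to $\Sigma_\mu$, and $|f-f_\mu|$ is at most a constant times the squared distance. Since $\nabla f=-rg$, there is a fixed bounded open neighborhood $\mathcal N$ of $\Sigma_\mu$ on which

$$r\ge\mu/2,\qquad x^\top Ax\le2r^3,\qquad f(x)-f_\mu\le C\|g(x)\|^2.\tag{9}$$

For some $\eta>0$ and all large $t$, the inequality $f(x_t)\le f_\mu+\eta$ implies $x_t\in\mathcal N$. Otherwise $\Omega$ would contain a point outside $\mathcal N$ with $f\le f_\mu$. By Lemma 4, a step from $\mathcal N$ cannot increase $f$. So $x_t$ eventually stays in $\mathcal N$, and $f(x_t)$ decreases to $f_\mu$.

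A standard Łojasiewicz argument now gives a rate. Fix $\mu$ and an integer $k$. For $t\ge k$, let $Y_t=f(x_t)-f_\mu$ if $x_s\in\mathcal N$ and $f(x_s)\ge f_\mu$ for all $k\le s\le t$. Let $Y_t=0$ otherwise. Then $0\le Y_{t+1}\le Y_t$.

With probability $q$, a coordinate of $g(x_t)$ of largest magnitude is updated. In that case $\|x_{t+1}-x_t\|^2\ge\|g(x_t)\|^2/n$, so Lemma 4 and (9) give $Y_{t+1}\le(1-c')Y_t$ for a constant $c'>0$. Hence $\mathbb EY_t$ decays exponentially. By Borel–Cantelli, so does $Y_t$, almost surely for all $\mu$ and $k$.

Lemma 4 also gives $\|x_{t+1}-x_t\|^2\le10(f(x_t)-f_\mu)/\mu$ for large $t$. Thus $x_t$ converges exponentially fast to some $\mu u\in\Sigma_\mu$.

### B. The Case $\mu<1$

We show that (i) holds almost surely in this case. Call a trajectory $(y_t)$ *tame* if it converges to some $y_\infty\in\Sigma_\mu$ with

$$\sum_{t\ge0}(t+1)\|y_t-y_\infty\|^2\le\epsilon,\tag{10}$$

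where $\epsilon$ comes from Lemma 8. Let $\pi(x)$ be the probability that the trajectory from $x$ is tame.

The events that $(x_{t+s})_{s\ge0}$ is tame increase with $t$, and they hold for large $t$ by Part A. Lévy's zero–one law therefore gives $\pi(x_t)\to1$ almost surely on the event of convergence to $\Sigma_\mu$. Since $\pi(x)\le\mathbb E\,\pi(F_D(x))$, we also have $\pi(F_D(x_t))\to1$ for every $D\in\mathcal D$.

Fix a sample path with these properties, and suppose that $a_t\ne0$ infinitely often. Let $S$ be the support of $v$. We first show that

$$Ad=\mu d\ \text{ and }\ u^\top d=0\quad\text{for all }d\in\mathbb R^S\cap v^\perp.\tag{11}$$

Since $v^\top g(x_t)=(1/r_t-1)a_t$, the restriction of $g(x_t)$ to $S$ is nonzero infinitely often. Along a subsequence its direction converges to a unit vector $\zeta$. Pick $i$ with $\zeta_i\ne0$. For $j\in S\setminus\{i\}$, choose $D,D'\in\mathcal D$ with $D-D'=e_ie_i^\top-e_je_j^\top$. Along the subsequence, $F_D(x_t)-F_{D'}(x_t)$ is a positive multiple of $d+o(1)$, where

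$$d=\zeta_ie_i-\zeta_je_j.$$

Drive the trajectories from $F_D(x_t)$ and $F_{D'}(x_t)$ by common erasures. The probability that both are tame tends to one. So, for large $t$, every erasure word of a fixed length $k$ has a continuation that makes both tame. By Lemma 8, the word expands their squared distance by a factor of at most $6(k+1)$.

The derivative of $F_D$ at its fixed point $\mu u$ is $M_D=I+D(B-I)$, where $B=A/\mu-uu^\top\succeq0$. Letting $t\to\infty$ along the subsequence, we obtain

$$\|M_{D^{(k)}}\cdots M_{D^{(1)}}d\|^2\le6(k+1)\|d\|^2$$

for all $k$ and all $D^{(1)},\dots,D^{(k)}\in\mathcal D$.

Average the product over all its factors, or over all but $D^{(1)}$. This shows that $(pI+qB)^kd$ and $(pI+qB)^kM_Dd$ are $O(\sqrt k)$ for every $D\in\mathcal D$. Hence $d$ and every $M_Dd$ are orthogonal to all eigenvectors of $B$ with eigenvalue above $1$. These include $v$, because $Bv=v/\mu$.

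It follows that $v^\top D(B-I)d=0$ for all $D\in\mathcal D$. The set $\mathcal D$ spans the diagonal matrices, so $(B-I)d$ vanishes on $S$, and $d^\top(B-I)d=0$. Since $d$ lies in the spectral subspace where $B\preceq I$, we get $Bd=d$. As $Bu=0$, this gives $u^\top d=0$ and $Ad=\mu d$.

Also, $v^\top d=0$ forces $\zeta_j\ne0$. The $|S|-1$ vectors $d$ are therefore independent and span $\mathbb R^S\cap v^\perp$. This proves (11), which is trivial when $|S|=1$.

By (11), $A$ is block diagonal with a block $A_S\succeq\mu I$, and $u$ vanishes on $S$. Let $w_t$ be the restriction of $x_t$ to $S$, so that $w_t\to0$. It obeys the recursion in Lemma 7 with $B=A_S/\mu\succeq I$ and $\eta_t=(1/r_t-1/\mu)A_Sw_t$. Summing that lemma from $t$ to $\infty$ gives

$$\|w_{t+1}-w_t\|^2\le4\sum_{s\ge t}\|\eta_s\|^2.$$

Put $\bar w_t=\sup_{s\ge t}\|w_s\|$. Since $r_t\to\mu$ exponentially, there are $b,C>0$, depending on the path, such that

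$$\bar w_t\le\sum_{s\ge t}\|w_{s+1}-w_s\|\le Ce^{-bt}\,\bar w_t.$$

Hence $w_t=0$ for large $t$. This contradicts the assumption that $a_t\ne0$ infinitely often.

### C. The Case $\mu=1$ and Generic Starts

By Lemma 3, the process $\rho_*^{-t}\|z_t\|_Q^2\prod_{s<t}(1+\Lambda\sqrt{E_s})^{-2}$ is a nonnegative supermartingale, so it is almost surely bounded. When $\mu=1$, Part A gives $\sum_s\sqrt{E_s}<\infty$, and (ii) follows.

For the last assertion, suppose $F_D(x)=0$. Then $x=Dx$ and $DAx=0$, so $x^\top Ax=0$ and $Ax=0$. The hypothesis on null vectors forces $x=0$. Thus, for each fixed erasure word, $a_t$ is a real analytic function of $x_0$ on the connected set $\mathbb R^n\setminus\{0\}$. It equals $1$ at $x_0=v$, so its zero set is null. There are countably many words, so for almost every $x_0$ no $a_t$ ever vanishes. ∎

## VI. Proof of Theorem 2

Put $K=n^c$, so that $v_*\le K/\sqrt n$. Implied constants depend only on $q_0$. By enlarging $C$, we may assume that $n$ is large. All iterates have norm at most $3$. In this range, $A\succeq A^2$ gives

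$$f(x)+\frac16=\frac{(1-r)^2(2r+1)}6+\frac{r^2-x^\top Ax}2\le\frac32\psi(x).\tag{12}$$

Write $x_0=\sigma(\alpha v+\sqrt{1-\alpha^2}\,\xi)$, where $\xi$ is a unit vector in $v^\perp$ independent of $\alpha$. Then $W_0=\alpha$, $\mathbb E\alpha^2=1/n$, and $\alpha$ has density at most $\sqrt n$.

Let $y_t$ be the trajectory from $y_0=\sigma\xi$ under the same erasures. It is independent of $\alpha$. Let $s_t=\|y_t\|$, let $H_t$ be the analogue of $G_t$ for this trajectory, and put $d_t=x_t-y_t$. Then $G_1=H_1=p\sigma+q\in[q,1]$. Also, $\|d_0/\sigma\|^2\le2\alpha^2$, and so $\|d_1\|^2\le4\alpha^2$.

### A. Comparing the Two Trajectories

Define the stopping time

$$\tau=\inf\big\{t\ge1:\ H_{t+1}\ge K^8\ \text{ or }\ f(y_t)\le-\tfrac16+K^{-8}\big\}.$$

By Lemma 1(b), $V_t\exp\big(\frac q{30}\sum_{k=1}^{t-1}\psi(x_k)\big)$ is a supermartingale for $t\ge1$, with initial value at most $10/q$. The same holds for $y_t$. By (6) and (7), $\|d_t\|^2/\prod_{k=1}^{t-1}(p+q/(r_ks_k))$ is also a supermartingale.

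Apply the maximal inequality to these three processes, and Markov's inequality to $\alpha^2$. With probability $1-O(1/K)$, for all $t\ge1$,

$$G_t\ge\frac1K,\qquad\exp\Big(\frac q{30}\sum_{k=1}^{t-1}\psi(y_k)\Big)\le KH_t,\qquad\|d_t\|^2\le\frac{4K^2}n\prod_{k=1}^{t-1}\Big(p+\frac q{r_ks_k}\Big).\tag{13}$$

Assume (13) for the rest of this part. For $1\le t\le\tau$ we have $1/K\le H_t\le K^8$. Therefore

$$\sum_{1\le k<\tau}\psi(y_k)\le\frac{270}q\log K,\qquad s_k\ge qK^{-9}\quad(1\le k<\tau).$$

By (12), each term of the sum is at least $\frac23K^{-8}$. Hence $\tau\le K^9$.

We claim that $\|d_t\|\le K^{-30}$ for $1\le t\le\tau$. Suppose this holds for $1\le k<t$. Then $r_k/s_k=1+O(K^{-21})$ for these $k$. Moreover,

$$p+\frac q{s_k^2}=\chi(s_k)^2\Big(1+\frac{pq(1-s_k)^2}{(ps_k+q)^2}\Big)\le\chi(s_k)^2e^{\psi(y_k)/q}.$$

The product in (13) is thus at most $2(H_t/H_1)^2K^{270/q^2}$. Since $n=K^{350/q_0^2}$,

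$$\|d_t\|^2\le8q^{-2}K^{18+270/q^2}/n\le K^{-60}.$$

This proves the claim by induction. It also gives $G_t/H_t=1+O(K^{-12})$ for $t\le\tau$.

Define

$$u_t=g(x_t)/G_{t+1},\qquad u_t'=\mathbf 1\{t<\tau\}\,g(y_t)/H_{t+1}.$$

For $t<\tau$ we have $\|g(x_t)-g(y_t)\|=O(K^{-21})$. For $t\ge1$ this follows from (7), and for $t=0$ from $\alpha^2\le K/n$, which we include in the event (13). Since $\|g\|\le4$, we get $\|u_t-u_t'\|=O(K^{-11})$. Thus

$$\sum_{t<\tau}\|u_t-u'_t\|^2=O(K^{-13}).\tag{14}$$

At time $\tau$, we have

$$G_{\tau+1}\ge K^8/4\qquad\text{or}\qquad f(x_\tau)\le-\tfrac16+2K^{-8}.\tag{15}$$

To see this, suppose first that $H_{\tau+1}\ge K^8$. If $r_\tau\le2s_\tau$, then $G_{\tau+1}\ge H_{\tau+1}/4$. If not, then $r_\tau\le2K^{-30}$, and $G_{\tau+1}\ge qK^{29}/2$. Under the other stopping condition, (15) holds because $f$ is Lipschitz on the ball of radius $3$.

### B. Fluctuations After Time $\tau$

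Both cases in (15) are determined at time $\tau$. In the first, Lemma 1(b) gives $V_t-\mathbb E_tV_{t+1}\ge q\|g(x_t)\|^2/(6G_{t+1})$. Summing over $t>\tau$, and bounding the term $t=\tau$ directly, we obtain

$$\mathbb E_\tau\sum_{t\ge\tau}\frac{\|g(x_t)\|^2}{G_{t+1}}\le\frac{16+60/q}{G_{\tau+1}}=O(K^{-8}).$$

In the second case, the identity in (12) shows that $f\ge-1/12$ whenever $r\le1/2$. By induction, Lemma 4 applies at every later step, with $r_t>1/2$. It gives $\sum_{t\ge\tau}\|x_{t+1}-x_t\|^2\le20K^{-8}$. Hence

$$\mathbb E_\tau\sum_{t\ge\tau}\|g(x_t)\|^2\le20K^{-8}/q.$$

In either case, the relevant sum exceeds $K^{-7}$ with probability $O(1/K)$. Combining this with $G_t\ge1/K$ and (14), we find that with probability $1-O(1/K)$,

$$\sum_{t\ge0}\|u_t-u_t'\|^2\le2K^{-5}.\tag{16}$$

### C. Anti-Concentration and Conclusion

Let $Z=\sum_{k<\tau}v^\top(D_{k+1}-qI)u_k'$, with $Z=0$ if $\tau=\infty$. By Lemma 1(a), for $t\ge\tau$,

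$$W_t=\alpha+Z+M_t,\qquad M_t=\sum_{k<t}v^\top(D_{k+1}-qI)(u_k-u_k').$$

By (19), on the event (16) the predictable quadratic variation of the martingale $M$ is at most $2K^{-3}/n$. Stop $M$ just before its variation exceeds this level and apply Kolmogorov's inequality. This gives $\sup_t|M_t|\le1/(K\sqrt n)$ with probability $1-O(1/K)$.

The variable $Z$ depends only on $\xi$ and the erasures, so it is independent of $\alpha$. Therefore $|\alpha+Z|\ge2/(K\sqrt n)$ with probability at least $1-4/K$.

On all these events, $|W_t|\ge1/(K\sqrt n)$ for $t\ge\tau$, and so $G_t\le3K\sqrt n$. For $t\le\tau$ we have $G_t\le2K^8$. Thus $\sup_tG_t\le n$. Apply the maximal inequality to Lemma 1(c), starting at $t=1$. With probability $1-O(1/K)$,

$$E_t\le n^2e^{-\gamma qt/6}\quad\text{for all }t\ge1.\tag{17}$$

If $C$ in (5) is large enough, (17) implies $\Lambda\sum_{t\ge t_0}\sqrt{E_t}\le1$ and $E_{t_0}\le\gamma/(30n^3)$. Finally, apply the maximal inequality from time $t_0$ to the supermartingale of Section V-C. Outside a further event of probability $1/K$, for all $t\ge t_0$,

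$$E_t\le\frac{4n}\gamma\|z_t\|_Q^2\le\frac{4n}\gamma\,Ke^2\rho_*^{t-t_0}\,nE_{t_0}\le\rho_*^{t-t_0}.\qquad∎$$

## VII. Proof of Theorem 3

Recursion (2) is linear, so we may take $x_0$ to be standard Gaussian. Write $x_t=Z_tx_0$, where $Z_t$ is the product of the matrices $I-D_s(I-A)$. Since $Z_tv=v$, we have $\|Z_t^\top v\|\ge v^\top Z_tv=1$. Given the erasures, $a_t$ is thus a centered Gaussian with variance at least one. Hence $\mathbb P[|a_t|<\delta]\le\delta$.

The last assertion of Lemma 5 gives $\mathbb E\,x_t^\top Q^\circ x_t\le\rho_*^t\operatorname{tr}Q^\circ\le n\rho_*^t$. Also, $Q^\circ\succeq\frac{p\gamma}4(I-vv^\top)$. By Markov's inequality, $r_t^2-a_t^2\le4n\rho_*^t/(p\gamma\delta)$ with probability at least $1-\delta$. The theorem follows from $\sin^2\theta_t\le(r_t^2-a_t^2)/a_t^2$. ∎

## VIII. Conclusions and Future Work

Keeping the old values of erased coordinates is enough to compute the principal eigenpair. The norm of the iterate takes the place of the eigenvalue oracle, a random start takes the place of the warm start, and the convergence factor is at most $\rho_*$.

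Two questions remain. We do not know whether a burn-in like that in (5) holds for localized $v_1$, or how it should scale as $q\to0$. Also, for singular matrices with sparse null vectors, we have not shown that alternative (i) has probability zero under a Gaussian start without the shift of Remark 1.

## Appendix

We collect the supporting lemmas here. As before, $\lambda_1=1$.

**Lemma 4.** Let $r=\|x\|>0$ and $h=Dg(x)$. If $x^\top Ax\le2r^3$, and in particular if $r\ge1/2$, then

$$f(x+h)\le f(x)-r\|h\|^2/5.$$

Moreover, $r_t\le r_0+2$ for all $t$ and all erasure sequences.

*Proof:* For the first claim, divide $A$ and $x$ by $r$, so that $\|x\|=1$ and $x^\top Ax\le2$. Put $s=\|x+h\|$ and $w=\|h\|^2-(s-1)^2\ge0$. Since $D$ is a projection,

$$h^\top Ax=\|h\|^2+h^\top x=w/2+s(s-1).$$

Cauchy–Schwarz gives $h^\top Ah\ge(h^\top Ax)^2/2$. Using $s(s-1)\ge-1/4$,

$$f(x)-f(x+h)=\frac w2+\frac{h^\top Ah}2-\frac{(s-1)^3}3\ge\frac{7w}{16}+(s-1)^2\Big(\frac{s^2}4-\frac{s-1}3\Big).$$

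The last factor is at least $2/9$, which proves the claim.

If $r_t<1/2$, then $r_{t+1}^2\le5/4$, and so $f(x_{t+1})<2/3$. Hence $f(x_t)\le\max\{r_0^3/3,\,2/3\}$ for all $t$. The lower bound $r^3/3-r^2/2$ for $f$ increases on $r\ge1$ and is at least this maximum at $r=r_0+2$. ∎

Two distinct rows both survive with probability $q-\omega$. Hence, for any matrix $X$,

$$\mathbb E[DXD]=(q-\omega)X+\omega\operatorname{diag}(X),\tag{18}$$

as in [3, Lemma 9]. Taking $X=vv^\top$ and using $pq\le\omega\le q$ gives

$$\mathbb E\big(v^\top(D-qI)u\big)^2\le v_*^2\|u\|^2.\tag{19}$$

**Lemma 5.** Equation (4) has a unique solution, and $p\le\rho_*\le\tilde\Delta^2$. We have $\rho_*=\tilde\Delta^2$ if and only if $\lambda_2=0$ or $Ae_i=\lambda_2e_i$ for some $i$. Moreover, $\frac{p\gamma}4I\preceq Q\preceq nI$, and with $L=I-A+vv^\top$,

$$\mathbb E\big[(I-DL)^\top Q(I-DL)\big]\preceq\rho_*Q.\tag{20}$$

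The same inequality holds with $I-A$ in place of $L$ and $Q^\circ=Q-\phi_1(\rho_*)vv^\top$ in place of $Q$.

*Proof:* The eigenvalues of $L$ are $\ell_j=1-\Delta_j\ge\gamma/2$. Put $c_j=1-2q\ell_j+(q-\omega)\ell_j^2$, so that $\phi_j(\rho)=\omega\ell_j^2/(\rho-c_j)$. On $\rho>\max_jc_j$, the left side of (4) is continuous and decreases strictly from $\infty$ to $0$.

If $\rho<p$ lies in this range, every $\phi_j$ exceeds $1$. At $\rho=\tilde\Delta^2=p+q\Delta^2$, we have $\phi_j\le1$, with equality exactly when $\Delta_j=\Delta$. Since $\sum_jv_{j,i}^2=1$, the claims about $\rho_*$ follow.

By (4), $\operatorname{diag}(Q)\preceq I$, so $Q\preceq nI$. Also, $\rho_*-c_j\le2q\ell_j$, so $\phi_j(\rho_*)\ge p\ell_j/2\ge p\gamma/4$.

Since $Q$ and $L$ commute, (18) shows that the left side of (20) equals

$$\big(I-2qL+(q-\omega)L^2\big)Q+\omega L\operatorname{diag}(Q)L\preceq\sum_j\big(c_j\phi_j(\rho_*)+\omega\ell_j^2\big)v_jv_j^\top=\rho_*Q.$$

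For the last assertion, $\operatorname{diag}(Q^\circ)\preceq I$, and the same computation applies with the term $j=1$ absent. ∎

**Lemma 6.** Almost surely, either some $x_t$ is zero or $\limsup_t\|Ax_t\|>0$.

*Proof:* Let $J$ index the nonzero rows of $A$. Once every coordinate has been updated, $x_t$ stays in $\mathbb R^J$. On $\mathbb R^J\times\operatorname{range}A$, consider the linear map

$$(x,z)\mapsto\Big(Ax,\ \big(A(x+D(z-x))\big)_{D\in\mathcal D}\Big).$$

If the image is zero, then $AD(z-x)=0$ for all $D$. Since $\mathcal D$ spans the diagonal matrices, $z=x$. This vector lies in both $\ker A$ and $\operatorname{range}A$, so it is zero. The map is therefore injective, and some block of its image has norm at least $b(\|x\|+\|z\|)$, for a constant $b>0$.

Take $z=T(x)$ with $0\ne x\in\mathbb R^J$. Since $\|F_D(x)\|\le\|x\|+\|z\|$, some $y\in\{x\}\cup\{F_D(x):D\in\mathcal D\}$ has $\|T(y)\|\ge b$. Next,

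$$\mathbb E\,AF_D(y)=(p\|y\|I+qA)T(y).$$

This vector has norm at least $qb\lambda_+$, where $\lambda_+$ is the smallest positive eigenvalue. So from every such $x$, a point with $\|Ax\|\ge qb\lambda_+$ is reached within two steps with probability at least $|\mathcal D|^{-2}$. The conditional Borel–Cantelli lemma completes the proof. ∎

**Lemma 7.** Let $B\succeq0$ and $R(d)=d^\top(B-I)d$. Suppose that $d_{t+1}=d_t+k_t$, where $k_t=D_{t+1}((B-I)d_t+\eta_t)$ and $D_{t+1}$ is an orthogonal projection. Then

$$R(d_{t+1})-R(d_t)\ge\tfrac12\|k_t\|^2-2\|\eta_t\|^2.$$

*Proof:* We have $k_t^\top(B-I)d_t=\|k_t\|^2-k_t^\top\eta_t$ and $R(k_t)\ge-\|k_t\|^2$. The increment is thus at least $\|k_t\|^2-2k_t^\top\eta_t$, which implies the claim. ∎

**Lemma 8.** For each eigenvalue $\mu>0$ there is an $\epsilon>0$ with the following property. If two trajectories $(x_t)$ and $(y_t)$ use the same erasures and both are tame in the sense of (10), then

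$$\|x_t-y_t\|^2\le6(t+1)\|x_0-y_0\|^2\quad\text{for all }t.$$

*Proof:* For nonzero $x,y$ with norms $r,s$, the identity $r^2-s^2=(x+y)^\top(x-y)$ gives

$$T(x)-T(y)=B(x,y)(x-y),\qquad B(x,y)=\frac{r+s}{2rs}A(I-zz^\top),\quad z=\frac{x+y}{r+s}.$$

At the limit points, $z$ lies in the $\mu$-eigenspace and $\|z\|\le1$. Thus $B:=B(x_\infty,y_\infty)=A/\mu-zz^\top$ is symmetric and PSD.

The difference $d_t=x_t-y_t$ obeys the recursion of Lemma 7 with $\|\eta_t\|\le\epsilon_t\|d_t\|$, where $\epsilon_t=\|B(x_t,y_t)-B\|$. The map $B(\cdot,\cdot)$ is Lipschitz near $\Sigma_\mu\times\Sigma_\mu$. So, for small $\epsilon$, condition (10) gives $\sum_t(t+1)\epsilon_t^2\le1/8$.

The limit $d_\infty$ lies in the $\mu$-eigenspace, so $R(d_\infty)=-(z^\top d_\infty)^2\le0$. Also, $R(d_0)\ge-\|d_0\|^2$. Summing Lemma 7 gives

$$\Gamma:=\sum_t\|k_t\|^2\le2\|d_0\|^2+4\sum_t\epsilon_t^2\|d_t\|^2,$$

which is finite because $d_t$ is bounded. By Cauchy–Schwarz, $\|d_t\|^2\le(t+1)(\|d_0\|^2+\Gamma)$. Hence $\Gamma\le2\|d_0\|^2+\frac12(\|d_0\|^2+\Gamma)$. This gives $\Gamma\le5\|d_0\|^2$, and the claim follows. ∎
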